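\documentclass[a4paper]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\DeclareMathOperator*{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Sharp PAC-Bayesian Bounds for Hierarchical Multiview Majority Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiview PAC-Bayesian theorem of Goyal, Morvant, Germain and Amini controls the Gibbs risk, which is a plain average over views and voters. We strengthen it in two ways. First, its $\kl$ form remains true, up to a factor $1-O(m^{-1/2})$ on the deviation, when monotone $1$-Lipschitz maps are applied inside each view and again after the fusion. The coefficient of the divergence stays equal to one. Second, we determine the optimal constant in front of $\sqrt{\KL/m}$ for a class of majority vote bounds that includes the second-order and binomial bounds. For the second-order bound with empirical joint error $e$, the usual term $2\KL$ becomes $\frac{5-4e}{4-4e}\KL$ to leading order, and no smaller coefficient is valid.
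\end{abstract}

\section{Introduction}

A late fusion method builds one predictor per view and then combines these predictors. \citet{goyal} modeled it by a posterior $Q_v$ on the voters of each view $v$ and a hyper-posterior $\rho$ on the views. Their main result (their Theorem~3) bounds the deviation between the expected empirical and true Gibbs risks in terms of
\begin{equation}\label{eq:K}
\K=\E_{v\sim\rho}\KL(Q_v\|P_v)+\KL(\rho\|\pi).
\end{equation}
For the Gibbs risk this kind of bound is now well understood. The logarithmic term disappears in expectation \citep{catoni}, and the binary divergence $\kl$ is the best convex deviation function \citep{foong,hellstrom}.

Diversity, however, enters that theorem only through the identity $R=\frac12d+e$ between Gibbs risk, disagreement and joint error. To benefit from diversity one has to control a nonlinear function of the posteriors. The standard method applies a PAC-Bayesian theorem to $n$-tuples of voters, which multiplies the divergence by $n$. This gives the term $2\KL$ in \citet{lacasse06,masegosa,wu21}, in Theorem~4 of \citet{goyal}, and in the multiview bounds of \citet{hennequin}. The other method, symmetrization followed by contraction \citep{meir}, multiplies the divergence by four.

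We show that both methods overpay. {\it(i)} Theorem~\ref{th:kl} gives a $\kl$ bound with a single $\K$ for losses that are nonlinear at both levels of the hierarchy. {\it(ii)} Theorem~\ref{th:sharp} bounds the risk of the majority vote with a leading constant that is optimal for the second-order and binomial bounds. The inequalities for $n$-tuples do not imply this constant, even when they are used for all $n$ at once.

Section~\ref{sec:single} proves two comparison inequalities for a single view. Section~\ref{sec:multi} derives the multiview theorems and specializes them. Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:lower} proves their optimality, and Section~\ref{sec:conclu} lists what remains open.

\section{The Single-View PAC-Bayesian Inequalities}\label{sec:single}

\subsection{Notations and Setting}

Examples $z=(x,y)$, with $y\in\{-1,+1\}$, follow a distribution $\D$, and $S=(z_1,\dots,z_m)\sim\D^m$. We write $\D[g]=\E_{z\sim\D}g(z)$ and $S[g]=\frac1m\sum_ig(z_i)$. A voter $h\in\mathcal H$ takes values in $\{-1,+1\}$ and has loss $\ell_h(z)=\mathbf 1[h(x)\ne y]$. Given a prior $P$ and a posterior $Q$ on $\mathcal H$, the weight of the voters that err on $z$ is
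\[
W_Q(z)=\E_{h\sim Q}\ell_h(z).
\]
The Gibbs risk, joint error and disagreement are the averages of $W_Q$, $W_Q^2$ and $2W_Q(1-W_Q)$. However ties are broken, the majority vote $B_Q$ satisfies
\[
R_\D(B_Q)\le p(Q):=\Pr_{z\sim\D}\big(W_Q(z)\ge\tfrac12\big).
\]
We set $\kl(a,r)=a\ln\frac ar+(1-a)\ln\frac{1-a}{1-r}$, with the value $+\infty$ if $a\notin[0,1]$. A \emph{contraction} is a nondecreasing $1$-Lipschitz map from $\R$ to $\R$.

We assume that $\ell_h(z)$ is jointly measurable and that the $\sigma$-field of $\mathcal H$ is countably generated. Suprema range over posteriors of finite divergence. The triples $(dQ/dP,\KL(Q\|P),p(Q))$ form a separable subset of $L^1(P)\times\R^2$, so every supremum below can be restricted to a fixed countable set.

\subsection{A Contraction Inequality without Symmetrization}

Let $N$ be a Poisson variable of mean $m$, and let $Z_1,Z_2,\dots$ be i.i.d.\ from $\D$ and independent of $N$. Let $\omega$ be the multiset $\{Z_1,\dots,Z_N\}$, and put
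\[
\G(g)=m\D[g]-\sum_{i\le N}g(Z_i).
\]
The next lemma is an analogue of the contraction principle of \citet{ledoux}, in which monotonicity takes over the role of the random signs.

\begin{lemma}\label{lem:contr}
For any countable family of bounded measurable functions $g_t$ and real numbers $A_t$, and any contraction $\Phi$ with $\Phi(0)=0$,
\[
\E\sup_te^{A_t+\G(\Phi\circ g_t)}\le\E\sup_te^{A_t+\G(g_t)}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take the family finite. The function $\chi(u)=u-\Phi(u)$ is nondecreasing and vanishes at $0$. For $\theta\in(0,1]$, the function $\Phi_\theta=\Phi+\theta\chi$ is strictly increasing and vanishes at $0$. Let
\[
F_\theta(\omega)=\max_t\,[A_t+\G(\Phi_\theta\circ g_t)].
\]
Fix $\theta$, write $F=F_\theta$, and let $t(\omega)$ be the first maximizer. Then $F_1\ge F+(1-\theta)\G(\chi\circ g_{t(\omega)})$, so
\[
\E e^{F_1}\ge\E e^F+(1-\theta)\E\big[e^F\,\G(\chi\circ g_{t(\omega)})\big].
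\]
Let $z\sim\D$ be independent of $\omega$, and set $u=g_{t(\omega)}(z)$ and $u'=g_{t(\omega+z)}(z)$. By the Mecke formula (Theorem~\ref{th:poisson}, in Appendix), the last expectation equals
\begin{equation}\label{eq:mecke}
m\E\big[e^{F(\omega)}\chi(u)-e^{F(\omega+z)}\chi(u')\big].
\end{equation}
The optimality of the two maximizers gives
\[
F(\omega)-\Phi_\theta(u)\le F(\omega+z)\le F(\omega)-\Phi_\theta(u').
\]
Hence $u'\le u$. If $F(\omega+z)\le F(\omega)$, then $u\ge0$ and
\[
e^{F(\omega)}\chi(u)\ge e^{F(\omega+z)}\chi(u)\ge e^{F(\omega+z)}\chi(u').
\]
Otherwise $u'<0$ and
\[
e^{F(\omega)}\chi(u)\ge e^{F(\omega)}\chi(u')\ge e^{F(\omega+z)}\chi(u').
\]
So \eqref{eq:mecke} is nonnegative and $\E e^{F_\theta}\le\E e^{F_1}$. Let $\theta\to0$, using dominated convergence.
\end{proof}

For $\alpha,\beta\in\R$, define the affine function
\[
\Lambda(r)=r\,(e^{-\alpha}-1+\alpha)+(1-r)(e^{-\beta}-1+\beta).
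\]

\begin{lemma}\label{lem:single}
For any $\alpha,\beta\in\R$ and any contraction $\Phi$ with $\Phi(0)=0$,
\[
\E\sup_Q\exp\Big\{\G\big(\Phi(\beta+(\alpha-\beta)W_Q)\big)-m\Lambda(\D[W_Q])-\KL(Q\|P)\Big\}\le1.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:contr} we may remove $\Phi$. The change of measure inequality (Theorem~\ref{th:dv}, in Appendix) then bounds the supremum by
\[
\E_{h\sim P}\exp\big\{\G(\beta+(\alpha-\beta)\ell_h)-m\Lambda(\D[\ell_h])\big\}.
\]
This has expectation $1$ by Theorem~\ref{th:poisson}.
\end{proof}

\subsection{A Variance Inequality for the Majority Vote}

We call a polynomial $f$ a \emph{surrogate with contact point} $\mu\in[0,\frac12)$ if
\begin{itemize}
\item $f(w)\ge\mathbf 1[w\ge\frac12]$ on $[0,1]$, with equality exactly at $\mu$ and $\frac12$;
\item the slope $s=f'(\frac12)$ is at least the chord slope $b=1/(\frac12-\mu)$.
\end{itemize}
Examples are $2w$, $4w^2$ and $b^2(w-\mu)^2$, which give the factor-two bound, the second-order bound and the C-bound. For $p\in[0,1]$ we define
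\begin{equation}\label{eq:Gamma}
\Gamma_f(p)=p(1-p)+\frac{s^2}{4}\,p+b^2\mu(1-\mu)(1-p).
\end{equation}

\begin{theorem}\label{th:var}
For any surrogate $f$ and any $\varepsilon>0$, there is $\lambda_0=\lambda_0(f,\varepsilon)>0$ such that, for any $\D$, $P$, $m$, any $\lambda\in(0,\lambda_0]$ and any $c\in[0,1]$,
\[
\E_S\sup_Q\exp\Big\{m\lambda\big(p(Q)-S[f(W_Q)]\big)-\frac{m\lambda^2}2\big(\Gamma_f(p(Q))+(c-p(Q))^2+\varepsilon\big)-\KL(Q\|P)\Big\}\le1.
\]
\end{theorem}

The proof dominates the increments of $f$ by those of two orthogonal components. The first is the chord from $\mu$ to $\frac12$, which needs only one voter. The second needs many voters, but it vanishes at $\mu$ and at $\frac12$, which keeps its cost finite there. Since the components are orthogonal, their variances add, rather than their standard deviations.

\begin{proof}
Fix $\eta\in(0,1)$. Constants hidden in $O(\eta)$ depend only on $f$. Put $b_\eta=b+\eta$ and $\tau=\sqrt{(s+\eta)^2-b_\eta^2}$.

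\medskip\noindent\emph{Step 1: the two components.}
For $n\ge\deg f$, let $f_n$ be obtained from $f$ by replacing each monomial $w^k$ with $\prod_{j=0}^{k-1}\frac{nw-j}{n-j}$. Then $\E f_n(u)=f(w)$ when $nu\sim\Bin(n,w)$, and $f_n\to f$ in $C^1[0,1]$.

Choose disjoint closed intervals $I_0,I_1\subset[0,1]$. The interval $I_1$ is a neighborhood of $\frac12$. The interval $I_0$ is a neighborhood of $\mu$ if $\mu>0$, and is $\{0\}$ if $\mu=0$. The chord of $f$ has slope $b$, and $f'(\mu)=0$ if $\mu>0$. We can therefore take the intervals so small that, for all large $n$,
\begin{align*}
|f_n(u)-f_n(u')|&\le b_\eta|u-u'| &&(u\in I_0,\ u'\in I_0\cup I_1),\\
|f_n(u)-f_n(u')|&\le(s+\eta)|u-u'| &&(u,u'\in I_1),\\
|f_n(u)-b(u-\mu)|&\le\eta &&(u\in I_0\cup I_1).
\end{align*}
Let $U=\{0,\frac1n,\dots,1\}$ and $B=1+2\sup_n\max_{[0,1]}|f_n|$. Take orthonormal vectors $\mathbf e_*$ and $(\mathbf e_u)_{u\in U}$, and define on $U$
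\[
\psi(u)=\begin{cases}0&u\in I_0,\\ \tau(u-\frac12)\,\mathbf e_*&u\in I_1,\\ B\,\mathbf e_u&\text{otherwise,}\end{cases}
\qquad
\Psi(u)=\big(b_\eta(u-\mu)-c,\ \psi(u)\big).
\]
For all $u,u'\in U$,
\begin{equation}\label{eq:dom}
|f_n(u)-f_n(u')|\le\|\Psi(u)-\Psi(u')\|,\qquad (f_n(u)-c)^2\le\|\Psi(u)\|^2+O(\eta).
\end{equation}
Within $I_0\cup I_1$, this follows from the three inequalities above and $b_\eta^2+\tau^2=(s+\eta)^2$. If $u\notin I_0\cup I_1$ and $u'\neq u$, both norms are at least $B$, which suffices.

Next set
\[
\gamma(w)=b_\eta^2\,w(1-w)+\big(b_\eta(w-\mu)-c\big)^2+n\E_{nu\sim\Bin(n,w)}\|\psi(u)\|^2.
\]
By Hoeffding's inequality, $n\Pr(u\notin I_1)\to0$ when $w=\frac12$. Likewise $n\Pr(u\notin I_0)\to0$ when $w=\mu$, the probability being zero if $\mu=0$. Also $n\E(u-\frac12)^2=\frac14$ when $w=\frac12$. We can thus fix $n=n(f,\eta)$ such that
\begin{equation}\label{eq:gamma}
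\begin{aligned}
\gamma(\mu)&\le\gamma_0+O(\eta),&\qquad\gamma_0&:=c^2+b^2\mu(1-\mu),\\
\gamma(\tfrac12)&\le\gamma_1+O(\eta),&\gamma_1&:=(1-c)^2+s^2/4.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: comparison.}
For a tuple $T=(h_1,\dots,h_n)$, put $u(T,z)=\frac1n\sum_j\ell_{h_j}(z)$ and
\[
a_h(z)=b_\eta(\ell_h(z)-\mu)-c,\qquad
\Upsilon(T,z)=\frac1n\sum_ja_{h_j}(z)^2+n\|\psi(u(T,z))\|^2.
\]
Note that $\E_{T\sim Q^n}\Upsilon(T,z)=\gamma(W_Q(z))$. Let $\zeta_1,\dots,\zeta_m$ be independent vectors of independent uniform signs, of the same dimension as $\Psi$ and independent of $S$. Define
\begin{align*}
X_i(T)&=n\lambda\big(\D[f_n(u(T,\cdot))]-f_n(u(T,z_i))\big)-\tfrac{n\lambda^2}2\D[\Upsilon(T,\cdot)],\\
Y_i(T)&=n\lambda\,\zeta_i\cdot\Psi(u(T,z_i))-\tfrac{n\lambda^2}2\Upsilon(T,z_i).
\end{align*}
Let $\langle\cdot\rangle$ be the average under any fixed probability measure on tuples. For bounded functions $x,y$ of $T$, Taylor's formula gives
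\begin{equation}\label{eq:taylor}
\big\langle e^{n\lambda x-n\lambda^2y/2}\big\rangle^{1/n}=1+\lambda\langle x\rangle+\frac{\lambda^2}2\big(\mathcal Q(x)-\langle y\rangle\big)+O(\lambda^3),
\end{equation}
where
\[
\mathcal Q(x)=(n-1)\big(\langle x^2\rangle-\langle x\rangle^2\big)+\langle x^2\rangle .
\]
The constant in the remainder depends only on $n$ and on the bounds on $x$ and $y$.

Apply \eqref{eq:taylor} to $X_i$ and to $Y_i$, and average over $(z_i,\zeta_i)$. The first-order terms vanish, and the terms in $\Upsilon$ coincide. To compare the remaining terms, let $x_z(T)=f_n(u(T,z))-c$. Then
\[
\E_z\mathcal Q\big(\textstyle\E_{z'}x_{z'}-x_z\big)\le\displaystyle\E_z\mathcal Q(x_z)\le\E_{z,\zeta}\mathcal Q\big(\zeta\cdot\Psi(u(\cdot,z))\big)+O(\eta).
\]
The first inequality holds because $\mathcal Q$ is a positive semidefinite quadratic form. For the second, write the variance as half the mean squared difference of two independent copies and use the first part of \eqref{eq:dom}; for the term $\langle x^2\rangle$, use the second part. In particular, the error $O(\eta)$ is not multiplied by $n$.

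Both averages of \eqref{eq:taylor} tend to $1$ uniformly as $\lambda\to0$. Hence, for $\lambda$ below a threshold that depends only on $f$ and $\eta$,
\[
\E\langle e^{X_i}\rangle^{1/n}\le e^{O(\eta)\lambda^2}\,\E\langle e^{Y_i}\rangle^{1/n}.
\]
Use this for $i=1,\dots,m$ with the measure proportional to $\exp(\sum_{j<i}Y_j+\sum_{j>i}X_j)\,dP^n$, which is independent of $(z_i,\zeta_i)$, as is its normalizing constant. We obtain
\begin{equation}\label{eq:swap}
\E\Big(\E_{T\sim P^n}e^{\sum_iX_i}\Big)^{1/n}\le e^{O(\eta)m\lambda^2}\,\E\Big(\E_{T\sim P^n}e^{\sum_iY_i}\Big)^{1/n}.
\end{equation}

\medskip\noindent\emph{Step 3: integrating the two components.}
Split $\zeta_i=(\zeta_i^0,\zeta_i')$ in the same way as $\Psi$, and write $\psi_i=\psi(u(T,z_i))$. Then
\[
\sum_iY_i=\sum_{j=1}^nH(h_j)+\sum_i\Big(n\lambda\,\zeta'_i\cdot\psi_i-\tfrac{n^2\lambda^2}2\|\psi_i\|^2\Big),
\]
where $H(h)=\sum_i\big(\lambda\zeta_i^0a_h(z_i)-\frac{\lambda^2}2a_h(z_i)^2\big)$. Move the expectation over $(\zeta'_i)$ inside the $n$-th root by Jensen's inequality, and use $\cosh t\le e^{t^2/2}$. The last expectation in \eqref{eq:swap} is then at most
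\[
\E\Big(\E_{T\sim P^n}\prod_je^{H(h_j)}\Big)^{1/n}=\E\,\E_{h\sim P}e^{H(h)}\le1.
\]
A change of measure from $P^n$ to $Q^n$ on the left of \eqref{eq:swap} now gives
\begin{equation}\label{eq:almost}
\E_S\sup_Q\exp\Big\{m\D\big[\lambda f(W_Q)-\tfrac{\lambda^2}2\gamma(W_Q)\big]-m\lambda S[f(W_Q)]-\KL(Q\|P)\Big\}\le e^{O(\eta)m\lambda^2}.
\end{equation}

\medskip\noindent\emph{Step 4: reduction to the contact points.}
Let $\iota(w)=\mathbf 1[w\ge\frac12]$. The function $\gamma$ is a polynomial in $(w,c)$. By \eqref{eq:gamma}, there is $t>0$, independent of $c$, such that $\gamma(w)\le\gamma_{\iota(w)}+O(\eta)$ whenever $|w-\mu|\le t$ or $0\le w-\frac12\le t$. On the rest of $[0,1]$, the difference $f-\iota$ is bounded below by a positive constant. So for some $L=L(f,\eta)$,
\[
\gamma(w)\le\gamma_{\iota(w)}+O(\eta)+L\,(f(w)-\iota(w))\qquad(0\le w\le1).
\]
For $\lambda\le2/L$ it follows that $\lambda f-\frac{\lambda^2}2\gamma\ge\lambda\iota-\frac{\lambda^2}2(\gamma_\iota+O(\eta))$. Insert this in \eqref{eq:almost} and use
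\begin{equation}\label{eq:affine}
(1-p)\gamma_0+p\gamma_1=\Gamma_f(p)+(c-p)^2.
\end{equation}
The theorem follows by taking $\eta$ small in terms of $f$ and $\varepsilon$.
\end{proof}

\section{Multiview PAC-Bayesian Approach}\label{sec:multi}

\subsection{Notations and Setting}

We use the hierarchy of \citet{goyal}. An input has $V\ge2$ views $x^1,\dots,x^V$. View $v$ has its own voters, a prior $P_v$ and a posterior $Q_v$. The views carry a hyper-prior $\pi$ and a hyper-posterior $\rho$, and $\K$ is given by \eqref{eq:K}. Put $W=\E_{v\sim\rho}W_{Q_v}$, and let $B_\rho$ be the corresponding majority vote. We write
\[
R=\D[W],\qquad e_S=S[W^2],\qquad d_S=S[2W(1-W)],\qquad R_S=S[W]=\tfrac12d_S+e_S.
\]
Given two contractions $\sigma$ and $\varphi$, the \emph{two-step loss} and its generalization gap are
\[
\mathcal L(z)=\varphi\Big(\E_{v\sim\rho}\sigma\big(W_{Q_v}(z)\big)\Big),\qquad\Delta=\D[\mathcal L]-S[\mathcal L].
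\]
A learner maps $S$ measurably to $(\rho,Q_1,\dots,Q_V)$. A bar denotes the expectation over $S$ of a quantity evaluated at its output. We assume $\bar\K<\infty$. Finally, let
\[
\kappa_m=1-\frac{e^{-m}m^m}{m!}\ \ge\ 1-\frac1{\sqrt{2\pi m}}.
\]

\subsection{General Multiview PAC-Bayesian Theorems}

\begin{theorem}\label{th:kl}
For any $\D$, any priors and hyper-prior, any contractions $\sigma,\varphi$ and any $\alpha,\beta\in\R$,
\begin{equation}\label{eq:exp}
\E_S\ \sup_{\rho,Q_1,\dots,Q_V}\exp\Big\{m\big[(\alpha-\beta)\kappa_m\Delta-\Lambda(R)\big]-\K\Big\}\le1.
\end{equation}
Consequently, any learner satisfies
\begin{equation}\label{eq:kl}
\kl\big(\bar R-\kappa_m\bar\Delta,\ \bar R\big)\le\frac{\bar\K}m,
\end{equation}
and, for any convex $D:[0,1]^2\to\R$,
\begin{equation}\label{eq:D}
D\big(\bar R-\kappa_m\bar\Delta,\ \bar R\big)\le\frac1m\Big[\bar\K+\ln\E_{j\sim\Bin(m,\bar R)}e^{mD(j/m,\bar R)}\Big].
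\end{equation}
All three statements also hold with $1$ in place of $\kappa_m$ and $\K+1+\frac12\ln m$ in place of $\K$.
\end{theorem}

\begin{proof}
Let $\lambda=\alpha-\beta$. If $\lambda=0$, then \eqref{eq:exp} follows from $\Lambda\ge0$. Otherwise put $w_0=-\beta/\lambda$ and
\[
\Phi_1(u)=\lambda\big[\sigma(w_0+\tfrac u\lambda)-\sigma(w_0)\big],\qquad
\Phi_2(u)=\lambda\big[\varphi(\sigma(w_0)+\tfrac u\lambda)-\varphi(\sigma(w_0))\big].
\]
For either sign of $\lambda$, these are contractions that vanish at $0$. Let
\[
g_v=\Phi_1(\beta+\lambda W_{Q_v}),\qquad g=\Phi_2\Big(\E_{v\sim\rho}g_v\Big)=\lambda\mathcal L-\lambda\varphi(\sigma(w_0)).
\]
We remove $\Phi_2$ by Lemma~\ref{lem:contr}, change measure from $\rho$ to $\pi$, and apply Lemma~\ref{lem:single} in each view:
\begin{align}
\E\sup e^{\G(g)-m\Lambda(R)-\K}
&\le\E\sup e^{\E_{v\sim\rho}[\G(g_v)-m\Lambda(\D[W_{Q_v}])-\KL(Q_v\|P_v)]-\KL(\rho\|\pi)}\nonumber\\
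&\le\E_{v\sim\pi}\E\sup_{Q_v}e^{\G(g_v)-m\Lambda(\D[W_{Q_v}])-\KL(Q_v\|P_v)}\le1.\label{eq:pois}
\end{align}

We now return to a sample of size $m$. Let $Z_1,\dots,Z_m$ be a uniformly random permutation of $S$, let the later $Z_i$ be fresh examples, and let $N$ be independent of all these. Since $k\Pr(N=k)=m\Pr(N=k-1)$, we have $\E(N-m)_+=m\Pr(N=m)=m(1-\kappa_m)$, and so $\E\min(N,m)=m\kappa_m$. For fixed posteriors this gives
\[
\E[\G(g)\mid S]=m\D[g]-m\kappa_mS[g]-m(1-\kappa_m)\D[g]=m\kappa_m\lambda\Delta.
\]
Conditional Jensen's inequality turns \eqref{eq:pois} into \eqref{eq:exp}. For the variant without $\kappa_m$, restrict \eqref{eq:pois} to the event $N=m$. On this event $\G(g)=m\lambda\Delta$, and its probability is at least $\exp(-1)/\sqrt m$.

Put $a=\bar R-\kappa_m\bar\Delta$. Applying Jensen's inequality to \eqref{eq:exp} and rearranging yields
\[
\big[-\alpha a+\bar R(1-e^{-\alpha})\big]+\big[-\beta(1-a)+(1-\bar R)(1-e^{-\beta})\big]\le\bar\K/m.
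\]
The supremum of the left side over $\alpha,\beta\in\R$ is $\kl(a,\bar R)$. This proves \eqref{eq:kl} and shows that $a\in[0,1]$. Finally, convexity and a change of measure give
\[
mD(a,\bar R)\le\E_{j\sim\Bin(m,a)}mD(j/m,\bar R)\le m\kl(a,\bar R)+\ln\E_{j\sim\Bin(m,\bar R)}e^{mD(j/m,\bar R)},
\]
which proves \eqref{eq:D}. The same two steps apply to the variant.
\end{proof}

When $\sigma$ and $\varphi$ are the identity, $\bar R-\bar\Delta=\frac12\bar d_S+\bar e_S$. Up to $\kappa_m$, Equation~\eqref{eq:D} is then the main theorem of \citet{goyal}, with their prior-averaged moment replaced by the binomial moment that they use in all their corollaries. Theorem~\ref{th:kl} shows that the same right-hand side controls every two-step loss. By Markov's inequality, \eqref{eq:exp} also gives, for fixed $\alpha$ and $\beta$, a high-probability bound that is uniform over the posteriors.

The second theorem concerns the majority vote itself.

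\begin{theorem}\label{th:sharp}
For any surrogate $f$ and any $\varepsilon>0$, there is $C=C(f,\varepsilon)$ with the following property. Write $f_S=S[f(W)]$. For any $\D$, $V$, $m$, any priors and hyper-prior, and any learner,
\begin{equation}\label{eq:sharp}
\E_SR_\D(B_\rho)\le\bar f_S+\sqrt{2\big(\Gamma_f(\min\{\bar f_S,1\})+\varepsilon\big)\frac{\bar\K}m}+C\,\frac{\bar\K}m.
\end{equation}
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all posteriors, $R_\D(B_\rho)$ obeys the same bound with $f_S$ in place of $\bar f_S$ and $\K+\ln\frac{C\ln(3m)}\delta$ in place of $\bar\K$.
\end{theorem}

\begin{proof}
Let $P$ and $Q$ be the prior and posterior laws of the pair $(v,h)$. Then $W_Q=W$, and $\KL(Q\|P)=\K$ by the chain rule. Let $\bar p=\E_Sp(Q)$, $x=\bar p-\bar f_S$, $k=\bar\K/m$ and $A=\Gamma_f(\bar p)+\varepsilon$. Apply Theorem~\ref{th:var} with $c=\bar p$. Since \eqref{eq:affine} is affine in $p$, Jensen's inequality gives
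\begin{equation}\label{eq:lam}
x\le\lambda A/2+k/\lambda\qquad(0<\lambda\le\lambda_0).
\end{equation}
Choose $1/\lambda=1/\lambda_0+\sqrt{A/(2k)}$, or let $\lambda\to0$ if $k=0$. We get $x\le\sqrt{2Ak}+k/\lambda_0$.

If $x\le k/\lambda_0$, we are done. Otherwise $\bar f_S<1$ and $A\le A'+L'x$, where $A'=\Gamma_f(\bar f_S)+\varepsilon$ and $L'$ is the Lipschitz constant of $\Gamma_f$. Squaring $x-k/\lambda_0\le\sqrt{2Ak}$ gives $x^2\le2A'k+2(L'+1/\lambda_0)kx$. Hence $x\le\sqrt{2A'k}+2(L'+1/\lambda_0)k$, which proves \eqref{eq:sharp}.

For the second claim, use Theorem~\ref{th:var} with a smaller tolerance $\varepsilon'$. Apply Markov's inequality and a union bound, with $c$ in a $\sqrt{\varepsilon'}$-net of $[0,1]$ and
\[
\lambda=\lambda_0(1+\varepsilon')^{-j},\qquad0\le j\le\lceil\ln m/\ln(1+\varepsilon')\rceil .
\]
There are at most $C'\ln(3m)$ pairs, for some $C'\ge3$. So with probability at least $1-\delta$, \eqref{eq:lam} holds on this grid for all posteriors, with
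\[
x=p(Q)-f_S,\qquad A=\Gamma_f(p(Q))+2\varepsilon',\qquad k=\frac1m\Big(\K+\ln\frac{C'\ln(3m)}\delta\Big)\ge\frac1m .
\]
Rounding the previous choice of $\lambda$ up to the grid gives a value at most $(1+\varepsilon')\lambda+\lambda_0/m$. Thus $x\le(1+\varepsilon')\sqrt{2Ak}+(1/\lambda_0+\lambda_0A/2)k$. As $\Gamma_f$ is bounded, we can choose $\varepsilon'$ so that $(1+\varepsilon')^2A\le\Gamma_f(p(Q))+\varepsilon$, and conclude as before.
\end{proof}

\subsection{Specialization to the Classical Bounds}

\subsubsection{McAllester-Like Theorems}

Equation~\eqref{eq:kl} and Pinsker's inequality give
\begin{equation}\label{eq:mca}
|\bar\Delta|\le\frac1{\kappa_m}\sqrt{\frac{\bar\K}{2m}}.
\end{equation}
We apply this to the C-bound. We also apply it to the two-step vote $B^{(2)}_\rho(x)=\operatorname{sign}\E_{v\sim\rho}B_{Q_v}(x^v)$, in which each view commits to a label before the fusion.

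\begin{cor}\label{cor:mca}
For any learner with $\bar R_S<\frac12$,
\[
\E_SR_\D(B_\rho)\le1-\frac{(1-2\bar R_S)^2}{1-2\bar d_S}+\frac4{\kappa_m}\,\frac{1-2\bar R_S}{1-2\bar d_S}\sqrt{\frac{\bar\K}{2m}}.
\]
For any learner and any $\theta_1,\theta_2\in(0,\frac12]$,
\[
\E_SR_\D(B^{(2)}_\rho)\le\E_S\ \Pr_{z\sim S}\Big(\rho\big\{v:W_{Q_v}(z)>\tfrac12-\theta_1\big\}>\tfrac12-\theta_2\Big)+\frac1{\kappa_m\theta_1\theta_2}\sqrt{\frac{\bar\K}{2m}}.
\]
\end{cor}

\begin{proof}
For the first bound, note that $1-2\bar d_S=\E_SS[(1-2W)^2]>0$, and let $t=(1-2\bar R_S)/(1-2\bar d_S)$. The function $g(w)=\min\{1,(1-t(1-2w))_+^2\}$ is nondecreasing and $4t$-Lipschitz, and it dominates $\mathbf 1[w\ge\frac12]$. Moreover,
\[
\E_SS[g(W)]\le1-2t(1-2\bar R_S)+t^2(1-2\bar d_S).
\]
Apply \eqref{eq:mca} with $\sigma(w)=w$ and $\varphi=g/(4t)$.

For the second bound, let $r_\theta(w)=\min\{1,(w-\frac12+\theta)_+/\theta\}$, which lies between $\mathbf 1[w\ge\frac12]$ and $\mathbf 1[w>\frac12-\theta]$. An error of $B^{(2)}_\rho$ requires $\rho\{v:W_{Q_v}\ge\frac12\}\ge\frac12$. Apply \eqref{eq:mca} with $\sigma=\theta_1r_{\theta_1}$ and $\varphi(u)=\theta_1\theta_2\,r_{\theta_2}(u/\theta_1)$.
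\end{proof}

\subsubsection{Second-Order and Binomial Theorems}

\begin{cor}\label{cor:second}
Theorem~\ref{th:sharp} applies, with contact point $\mu=0$, in the following cases.
\begin{itemize}
\item[(a)] For $\theta\in[0,1]$, $f_S=(1-\theta)d_S+2(1+\theta)e_S$ and $\Gamma_f(p)=p\big(1-p+(1+\theta)^2\big)$.
\item[(b)] For odd $M$, $f(w)=2\Pr(\Bin(M,w)>M/2)$ and $\Gamma_f(p)=p(1-p+c_M^2)$, where $c_M=M\binom{M-1}{(M-1)/2}2^{1-M}\sim\sqrt{2M/\pi}$.
\end{itemize}
In particular, for any $\varepsilon>0$ there is $C_\varepsilon$ such that any learner with $\bar e_S\le\frac14$ satisfies
\begin{equation}\label{eq:tandem}
\E_SR_\D(B_\rho)\le4\bar e_S+\sqrt{\big(8\bar e_S(5-4\bar e_S)+\varepsilon\big)\frac{\bar\K}m}+C_\varepsilon\frac{\bar\K}m.
\end{equation}
\end{cor}

\begin{proof}
In (a), take $f(w)=2(1-\theta)w+4\theta w^2$, so that $s=2(1+\theta)$ and $b=2$. In (b), $f$ is strictly increasing, $f(\frac12)=1$ and $s=2c_M$. Here $s\ge2$ because $f'$ is largest at $\frac12$ and $f(1)-f(0)=2$. Equation~\eqref{eq:tandem} is (a) with $\theta=1$.
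\end{proof}

In (a), the choice $\theta=0$ has the same leading term as the factor-two bound combined with the $\kl$ bound of \citet{goyal}. Larger values of $\theta$ reward diversity, since $f_S=2R_S-2\theta(d_S-R_S)$.

\section{Discussion on Related Work}\label{sec:related}

\citet{masegosa} bound $R_\D(B_Q)$ by four times the joint error and apply the inequality of \citet{seeger} to pairs of voters. \citet{hennequin} give multiview versions with R\'enyi divergences of order above one, which are at least as large as $\K$. For small $\K/m$, the $\kl$ bound on pairs has leading terms
\[
4e_S+\sqrt{64\,e_S(1-e_S)\,\K/m}.
\]
Equation~\eqref{eq:tandem} amounts to replacing its $2\K$ by $\frac{5-4e_S}{4-4e_S}\K$, a coefficient between $\frac54$ and $\frac43$. The binomial bound \citep{lacasse10} corresponds to $Mp(2-p)$ in place of $\Gamma_f(p)$. For large $M$, Corollary~\ref{cor:second} divides this by $\pi(2-p)/2$. \citet{bastian} survey these surrogates, and pursue a different approach with priors on weight vectors.

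\citet{wu21} and \citet{wu22} treat the surrogate $b^2(w-\mu)^2$ through the pair loss $b^2(\ell_h-\mu)(\ell_{h'}-\mu)$. A Bennett-type bound for this loss has twice its variance in place of $\Gamma_f$. Put $x=b^2\mu(1-\mu)=b^2/4-1$, and consider the case in which the surrogate is exact: $W=\frac12$ with probability $p$, and $W=\mu$ otherwise. The two constants are then
\[
8p-2p^2+8px+2x^2\qquad\text{and}\qquad\Gamma_f(p)=5p-p^2+3px+x.
\]
Ours is smaller whenever $p\ge0.05$ or $x\ge\frac12$. Their ratio is unbounded as $\mu\to\frac12$, which is the regime of weak and diverse voters.

Lipschitz losses of a posterior average were studied by \citet{meir}, through symmetrization and contraction. That route gives the deviation $2\sqrt{\bar\K/(2m)}$, against $\kappa_m^{-1}\sqrt{\bar\K/(2m)}$ in \eqref{eq:mca}. \citet{larsen} combine contraction with the sampling of voters to obtain margin bounds for finite classes that are tight up to unspecified constants. Their bounds have a better dependence on a small margin error than Corollary~\ref{cor:mca}.

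Several of our tools are borrowed. Sampling voters from the posterior goes back to \citet{schapire}. Removing one layer at a time inside an exponential moment, as in \eqref{eq:pois}, is due to \citet{golowich}. Step~2 of the proof of Theorem~\ref{th:var} adapts the soft-maximum approach to the Sudakov--Fernique inequality and to the Lindeberg principle \citep{chat05,chat06}. We have not found Lemma~\ref{lem:contr}, or the orthogonal splitting \eqref{eq:dom}, in earlier work.

\section{Extremal Examples}\label{sec:lower}

One family of examples shows that both multiview theorems are tight. The learner overfits in two ways. It selects the region in which the voters err, by a standard random coding argument, and it changes their error rate on the training points of that region.

\begin{lemma}\label{lem:ex}
Let $p\in(0,1]$, $r\in(0,1)$, $a\in[0,1]$ and $q\in\{0,\frac1m,\dots,1\}$, with $q=1$ if $p=1$. There are a multiview problem and a learner such that, almost surely, $W_{Q_v}=W$ for all $v$ and
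\begin{itemize}
\item $W=a$ on $qm$ training points, and $W=0$ on the others;
\item the law of $W$ under $\D$ is within total variation $1/m$ of $(1-p)\delta_0+p\delta_r$.
\end{itemize}
Moreover, $\bar\K\le m\kl(q,p)+mq\kl(a,r)+1+\ln(m+1)$.
\end{lemma}

\begin{proof}
The label is always $+1$. All views contain the same input $(j,\xi_1,\xi_2,\dots)$, which can be encoded as a real number. Its coordinates are independent, $j$ is uniform on $\{1,\dots,m^2\}$, and each $\xi_t$ is Bernoulli$(p)$. We use the same prior and posterior in all views, and $\rho=\pi$.

A voter is a pair $(t,o)$ with $t\ge1$ and $o\in\{0,1\}^{m^2}$, and its loss is $\xi_to_j$. Let
\[
\vartheta=\Pr(\Bin(m,p)=qm)\ge e^{-m\kl(q,p)}/(m+1).
\]
Under the prior, $t$ is geometric with parameter $\vartheta$ and the $o_j$ are Bernoulli$(r)$, all independent.

The learner selects the first index $t^*$ for which exactly $qm$ training points have $\xi_{t^*}=1$. Its posterior fixes $t=t^*$. It makes $o_j$ Bernoulli$(a)$ for the indices $j$ of these $qm$ points, and leaves the other coordinates unchanged. The two claims on $W$ follow, since a fresh example has a modified index with probability at most $1/m$.

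The modified coordinates contribute at most $mq\kl(a,r)$ to $\K$. The index $t^*$ is itself geometric with parameter $\vartheta$. Its expected contribution is therefore its entropy, which is at most $1+\ln(1/\vartheta)$.
\end{proof}

\begin{theorem}\label{th:lower}
(i) Let $a,r\in(0,1)$, and suppose that $\varphi\circ\sigma$ has slope one between $a$ and $r$. There are problems and learners for which $\bar R\to r$, $\bar\Delta\to r-a$ and $\bar\K/m\to\kl(a,r)$ as $m\to\infty$. Thus \eqref{eq:kl} is an equality in the limit.

(ii) Let $f$ be a surrogate with $\mu=0$, and let $p\in(0,1)$. There are problems and learners for which, as $m\to\infty$, we have $\bar f_S\to p$, $\bar\K/m\to0$ and
\[
\frac{\E_SR_\D(B_\rho)-\bar f_S}{\sqrt{\bar\K/m}}\longrightarrow\sqrt{2\Gamma_f(p)}.
\]
Thus every leading constant in Corollary~\ref{cor:second} is optimal.
\end{theorem}

\begin{proof}
For (i), take $p=q=1$ in Lemma~\ref{lem:ex}. The lemma gives the first two limits and $\limsup\bar\K/m\le\kl(a,r)$. Equation~\eqref{eq:kl} gives the matching lower limit.

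For (ii), let $\lambda=m^{-1/4}$ and, for large $m$, take
\[
r=\tfrac12+\tfrac1m,\qquad a=\tfrac12-\tfrac{\lambda s}4,\qquad q=p-\lambda p(1-p)+O(1/m).
\]
Since $r>\frac12$, we have $R_\D(B_\rho)\ge p-1/m$. Taylor expansions give
\begin{align*}
f_S&=qf(a)=p-\lambda\Gamma_f(p)+o(\lambda),\\
\bar\K/m&\le\tfrac{\lambda^2}2p(1-p)+\tfrac{\lambda^2}8ps^2+o(\lambda^2)=\tfrac{\lambda^2}2\Gamma_f(p)+o(\lambda^2).
\end{align*}
The lower limit of the ratio is therefore at least $\sqrt{2\Gamma_f(p)}$. Theorem~\ref{th:sharp} gives the upper limit.
\end{proof}

In (ii), $\bar\K$ is of order $\sqrt m$, so adding a logarithmic term to the divergence does not allow a smaller constant.

The same example shows that tuples of voters cannot reach this constant when $s>2$. Let $J_n$ be the divergence between the training and test laws of the error pattern of $n$ voters drawn from the posterior. The tuple method supplies the constraints $J_n\le n\bar\K/m$. Take $(1-q)\delta_0+q\delta_a$ and $(1-p)\delta_0+p\delta_{1/2}$ as the training and test laws of $W$, with $q$ and $a$ as in (ii). Data processing gives $J_n\le\kl(q,p)+nq\kl(a,\frac12)$, and $J_1=\kl(qa,p/2)$. Hence
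\[
\sup_{n\ge2}\frac{J_n}n\le\frac{\lambda^2}2\Big(\Gamma_f(p)-\frac{p(1-p)}2+o(1)\Big),\qquad
J_1=\frac{\lambda^2}2\Big(\frac{p(1-p+s/2)^2}{2-p}+o(1)\Big).
\]
By the Cauchy--Schwarz inequality, the last fraction is strictly smaller than $\Gamma_f(p)$ when $s>2$. So these two laws satisfy all the tuple constraints with $\bar\K/m=\theta\lambda^2\Gamma_f(p)/2$, for some fixed $\theta<1$. Theorem~\ref{th:sharp} rules out that value for small $\lambda$.

\section{Conclusion and Future Work}\label{sec:conclu}

The divergence that controls the multiview Gibbs risk also controls every two-step monotone Lipschitz loss, through the same $\kl$ inequality up to the factor $\kappa_m$. For the second-order and binomial bounds on the majority vote, the exact leading constant is given by $\Gamma_f$.

Two questions remain. Theorem~\ref{th:kl} is fully explicit, but we have not computed the constant $C(f,\varepsilon)$ of Theorem~\ref{th:sharp}, so the gain from that theorem is established only when $\K/m$ is small. Also, we prove that $\Gamma_f$ is optimal only for $\mu=0$. The best constant for the C-bound with $\mu>0$ is open.

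\appendix
\section*{Appendix---Mathematical Tools}

\begin{theorem}[Change of measure, Donsker--Varadhan]\label{th:dv}
For probability measures $P,Q$ and bounded measurable $g$, we have $\E_Qg-\KL(Q\|P)\le\ln\E_Pe^g$.
\end{theorem}

\begin{theorem}[Laplace functional and Mecke formula; see \citealp{last}, Chapters 3 and 4]\label{th:poisson}
Let $\omega$ and $\G$ be as in Section~\ref{sec:single}, and let $z\sim\D$ be independent of $\omega$. For bounded measurable $g$, and for measurable $H$ with $\E|H(\omega+z,z)|<\infty$,
\[
\E e^{\G(g)}=\exp\big(m\D[e^{-g}-1+g]\big),\qquad\E\sum_{i\le N}H(\omega,Z_i)=m\E H(\omega+z,z).
\]
\end{theorem}

\end{document}
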